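\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title[Bifurcation in Leaky ReLU Networks]{An Elementary Proof of the Bifurcation Theorem for Shallow Networks with Tunable Leaky ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
J.~Liu used the equivariant gradient degree to describe the critical points that bifurcate from the global minimum of a leaky ReLU teacher--student network of width $k\ge4$. We prove this theorem with the inverse and implicit function theorems, using no degree theory, no characters and no diagonalization of the Hessian. The loss is a combination of the losses for the activations $a$ and $|a|$. The branches at parameter zero are therefore straight lines, and all other nearby solutions come from one eigenvector equation $g(y)=my$ in $\R^k$. The branches are obtained as curves with exact isotropy groups. We also show that Liu's two nonzero critical numbers belong to an affine extension of the normalized loss and are reached by no real leaky parameter.
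\end{abstract}
\maketitle

\noindent\textbf{Mathematics Subject Classification:} 68T07, 37G40, 47J15.

\medskip
\noindent\textbf{Key Words and Phrases:} Leaky ReLU; Teacher--Student Model; Bifurcation; Symmetry; Inverse Function Theorem.

\section{Introduction}

Two-layer teacher--student networks with Gaussian inputs have a nonconvex loss that can be written in closed form. For the ReLU activation, Safran and Shamir \cite{SS} showed that this loss has spurious local minima. Arjevani and Field \cite{AF21,AF20} described families of such minima, and their Hessian spectra, by means of symmetry. Safran, Yehudai and Shamir \cite{SYS} proved strong convexity near the global minima. Liu \cite{Liu} then let the activation vary through the leaky ReLU family and determined the bifurcations from the global minimum. Liu's proof combines the Frobenius character formula, the full spectrum of a $k^2\times k^2$ Hessian, and the equivariant gradient degree, a method pursued further in \cite{Liu26}. It is the only proof known to us, and our purpose is to give an elementary one.

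Let $k\ge4$, and let $V=\R^{k\times k}$ carry the Frobenius inner product. The student is a matrix $u\in V$ with columns $u_1,\dots,u_k$. The teacher is the identity matrix $v^o$, with columns $e_1,\dots,e_k$. For $\alpha\in\R$ put $\sigma_\alpha(a)=\max\{(1-\alpha)a,a\}$ and
\[
\cF_\alpha(u)=\frac12\,\mathbb E_{x\sim\mathcal N(0,\mathbb I_k)}\Big(\sum_{i=1}^k\sigma_\alpha(u_i\cdot x)-\sum_{i=1}^k\sigma_\alpha(x_i)\Big)^2 .
\]
We have $\sigma_0(a)=a$, $\sigma_2(a)=|a|$ and $2\sigma_\alpha=(2-\alpha)\sigma_0+|\alpha|\sigma_2$. Odd and even functions of $x$ are orthogonal, so
\begin{equation}\label{eq:split}
4\cF_\alpha=(2-\alpha)^2\cF_0+\alpha^2\cF_2 .
\end{equation}
Hence $\cF_\alpha=(2-2\alpha+\alpha^2)\,\cG_{\lambda(\alpha)}$, where
\begin{equation}\label{eq:G}
4\cG_\lambda:=(2-\lambda)\cF_0+\lambda\cF_2,\qquad
\lambda(\alpha):=\frac{2\alpha^2}{\alpha^2+(2-\alpha)^2}\in[0,2].
\end{equation}
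We study the solutions near $v^o$ of the two systems
\begin{align}
\nabla\cF_\alpha(u)&=0,\qquad\alpha\in\R,\label{sys:F}\\
\nabla\cG_\lambda(u)&=0,\qquad\lambda\in\R.\label{sys:G}
\end{align}
Both are needed. Theorem~1 of \cite{Liu} is stated for \eqref{sys:F}, but the gradient and Hessian used in its proof \cite[(6), (9)]{Liu} are those of $\cG_\lambda$, with $\lambda$ written as $\alpha$ and allowed to range over $\R$. Theorem~\ref{thm:main} below establishes the three assertions of that theorem for each system. In brief:
\begin{itemize}
\item \emph{At parameter $0$, both systems have branches of every symmetry type occurring in the Specht modules $S^{(k)}$, $S^{(k-1,1)}$, $S^{(k-2,2)}$ and $S^{(k-2,1,1)}$.}
\item \emph{System \eqref{sys:G} bifurcates at exactly two more values, both larger than $2$, with symmetries $S_p\times S_{k-p}$ and $S_k$. System \eqref{sys:F} bifurcates nowhere else.}
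\item \emph{For parameters in $(0,1)$, the minimum $v^o$ is nondegenerate and is the only critical point in a neighborhood independent of the parameter.}
\end{itemize}

The proof rests on two facts: $\nabla\cF_2$ is locally invertible, and $\nabla\cF_0$ takes its values in a space of dimension $k$. Inverting $\nabla\cF_2$ once reduces the problem, for all nonzero parameters together, to finding the eigenvectors of a single nonlinear map of $\R^k$. The derivative of this map has only two eigenvalues, and they give the two nonzero critical numbers.

Several ingredients are known, although we derive the ones from analysis again. The parameter $\lambda$ and the affine space of minima at $\lambda=0$ appear in \cite{AF21}. The splitting into odd and even parts is used for ReLU in \cite{ZGJ,ZGBL}. The kernel and its gradient go back to \cite{CS,Tian}. Lemma~\ref{lem:T} is the counterpart for $|a|$ of results on ReLU in \cite{SS} and \cite[Lemma~1, Theorem~2]{SYS}. Our reduction is a variant of the Lyapunov--Schmidt method. Dividing by the amplitude is the device of Crandall and Rabinowitz \cite{CR}, and doing so in a fixed-point subspace is the idea of the equivariant branching lemma \cite{Cic,Van}; see \cite{AF22} for the standard representation of $S_k$.

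Section~\ref{sec:frame} records the gradient and the symmetries, and Section~\ref{sec:hess} treats the Hessian. Section~\ref{sec:bif} contains the reduction and the main theorem. Section~\ref{sec:ex} specializes to $k=5$, and Section~\ref{sec:future} lists two open questions. The one Gaussian integral that we need is evaluated in Appendix~\ref{app}.

\section{Mathematical Framework}\label{sec:frame}

\subsection{The Gradient of the Loss}
Throughout, $u=v^o+U$, $\one=(1,\dots,1)^T$, $V_\perp=\one^\perp\subset\R^k$ and $c=2/\pi$. Since $\cF_0(u)=\frac12\|U\one\|^2$, we have $\nabla\cF_0(u)=(U\one)\one^T$. This vanishes exactly on
\[
K:=\{U\in V:\ U\one=0\}.
\]
For nonzero $w,v\in\R^k$ at angle $\theta\in[0,\pi]$, put $\hat w=w/\|w\|$ and
\[
\Phi(w,v)=\|v\|\sin\theta\,\hat w-\theta v .
\]
By Appendix~\ref{app}, when no $u_j$ is zero the matrix $R(U):=\nabla\cF_2(v^o+U)$ has columns
\begin{equation}\label{eq:R}
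R(U)e_i=U\one+c\sum_{j=1}^k\big(\Phi(u_i,u_j)-\Phi(u_i,e_j)\big).
\end{equation}
In particular $R(0)=0$. System \eqref{sys:G} now reads
\begin{equation}\label{eq:main}
\lambda R(U)=(\lambda-2)\,(U\one)\one^T .
\end{equation}

\subsection{Symmetries and Specht Modules}\label{sec:sym}
The losses are invariant under the group $S_k\times S_k$ of row and column permutations of $u$. The isotropy group of $v^o$ is the diagonal copy of $S_k$, in which a permutation matrix $P$ acts by $U\mapsto PUP^T$. Thus $R(PUP^T)=PR(U)P^T$. As $S_k\times S_k$ is finite, the isotropy group of $v^o+U$ for small $U$ is the isotropy group of $U$ in this copy of $S_k$.

By definition, the Specht module $S^\eta$ is the span of the orbit of a polytabloid in the permutation module of $\eta$-tabloids. These modules are irreducible and pairwise nonisomorphic over $\R$ \cite[\S4]{James}. A tabloid is determined by its rows below the first. For $\eta=(k-1,1)$, $(k-2,2)$, $(k-2,1,1)$ it is therefore an index $i$, an unordered pair $\{i,j\}$ or an ordered pair $(i,j)$. Sending these to $\one e_i^T$, $E_{ij}+E_{ji}$ and $E_{ij}:=e_ie_j^T$ embeds the three permutation modules in $V$. The last three of the matrices
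\begin{align*}
W_{(k)}&=k\mathbb I_k-\one\one^T,\\
W_{(k-1,1)}&=\one(e_1-e_2)^T,\\
W_{(k-2,2)}&=(e_1-e_2)(e_3-e_4)^T+(e_3-e_4)(e_1-e_2)^T,\\
W_{(k-2,1,1)}&=E_{12}+E_{23}+E_{31}-E_{21}-E_{32}-E_{13}
\end{align*}
are then polytabloids, and the first is fixed by $S_k$. All four have zero row sums. Hence \emph{the orbit of $W_\eta$ spans a copy $K_\eta$ of $S^\eta$ inside $K$.}

No other irreducible occurs in $V$, although we shall not use this. Indeed, $K$ contains a second copy $\{k\Diag(y)-y\one^T:y\in V_\perp\}$ of $S^{(k-1,1)}\cong V_\perp$. The dimensions $1+2(k-1)+\frac{k(k-3)}2+\frac{(k-1)(k-2)}2$ add up to $\dim K=k^2-k$, and $V/K\cong\R\one\oplus V_\perp$.

\section{Hessian at the Global Minimum}\label{sec:hess}

\subsection{Form of the Hessian}
By \eqref{eq:split} and \eqref{eq:G}, only $\cF_2$ requires a computation.

\begin{lemma}\label{lem:T}
The map $R$ is $C^1$ near $0$, and $T:=DR(0)$ is given by
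\begin{equation}\label{eq:T}
(TU)_{ij}=U_{ij}+cU_{ji}\quad(i\ne j),\qquad (TU)_{ii}=(1-c)U_{ii}+c\tr U .
\end{equation}
Moreover $\langle TU,U\rangle\ge(1-c)\|U\|^2$, so $T$ is invertible.
\end{lemma}

\begin{proof}
Consider first the term $j=i$ of \eqref{eq:R}. We have $\Phi(u_i,u_i)=0$. Near $e_i$, the function $w\mapsto\Phi(w,e_i)=\sin\theta\,\hat w-\theta e_i$ is $O(\theta^2)$, so it has derivative zero where $\theta=0$. Where $\theta>0$, its differential is $(\cos\theta\,\hat w-e_i)\,d\theta+\sin\theta\,d\hat w$, of norm at most $2\sin\theta/\|w\|$. Hence this term is $C^1$ and contributes nothing to $T$.

The terms $j\ne i$ are smooth, since their angles are close to $\pi/2$. At $U=0$ the derivatives of $\Phi(u_i,u_j)$ and $\Phi(u_i,e_j)$ with respect to $u_i$ cancel. At $(w,v)=(e_i,e_j)$, an increment $\xi$ of $v$ gives $d\|v\|=\xi_j$, $d\theta=-\xi_i$ and $d\sin\theta=0$, so $d\Phi=\xi_je_i+\xi_ie_j-\frac\pi2\xi$. Taking $\xi=Ue_j$ and summing, we get
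\[
(TU)e_i=Ue_i+c\sum_{j\ne i}\big(U_{jj}e_i+U_{ij}e_j\big),
\]
which is \eqref{eq:T}. The lower bound follows from $2U_{ij}U_{ji}\ge-U_{ij}^2-U_{ji}^2$ and $(\tr U)^2\ge0$.
\end{proof}

\subsection{Two Eigenvalues}
Define a linear map of $\R^k$ by $My:=\big(T^{-1}(y\one^T)\big)\one$. By \eqref{eq:T}, the solution of $TU=y\one^T$ has entries
\[
U_{ij}=\frac{y_i-cy_j}{1-c^2}\quad(i\ne j),\qquad
U_{ii}=\begin{cases}y_i/(1-c)&\text{if }y\in V_\perp,\\ 1/(1+(k-1)c)&\text{if }y=\one.\end{cases}
\]
Summing the rows shows that $M$ is multiplication by $m_1$ on $V_\perp$ and by $m_2$ on $\R\one$, where
\[
m_1=\frac{k+2c}{1-c^2},\qquad m_2=\frac{k-1}{1+c}+\frac1{1+(k-1)c}.
\]
Since $0<c<1$ and $k\ge4$,
\begin{equation}\label{eq:order}
1<\tfrac{k-1}2<m_2<k<m_1 .
\end{equation}

\section{Critical Set and Bifurcation Result}\label{sec:bif}

\subsection{Reduction and Critical Set}
By Lemma~\ref{lem:T} and the inverse function theorem, $R$ is a $C^1$ diffeomorphism from an $S_k$-invariant open neighborhood $\cU$ of $0$ onto a small ball $B$ centered at $0$. On the ball $Y=\{y\in\R^k:y\one^T\in B\}$ define
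\[
\Psi(y):=R^{-1}(y\one^T),\qquad g(y):=\Psi(y)\one .
\]
Both maps are $C^1$ and $S_k$-equivariant, with $g(0)=0$ and $Dg(0)=M$. As $\Psi$ is injective, $\Psi(y)$ and $y$ have the same isotropy group. By \eqref{eq:order} we may shrink $B$ so that
\begin{equation}\label{eq:expand}
y\cdot g(y)>\|y\|^2\qquad\text{for all }y\in Y\setminus\{0\}.
\end{equation}

\begin{lemma}\label{lem:red}
The solutions of \eqref{eq:main} with $\lambda\ne0$ and $U\in\cU\setminus\{0\}$ are exactly the pairs
\[
(\lambda,U)=\Big(\frac{2m}{m-1},\,\Psi(y)\Big)\qquad\text{with}\qquad g(y)=my,\quad y\in Y\setminus\{0\}.
\]
All of them satisfy $\lambda>2$.
\end{lemma}

\begin{proof}
For $\lambda\ne0$, equation \eqref{eq:main} forces $R(U)$ to have the form $y\one^T$, that is, $U=\Psi(y)$. It then becomes $\lambda y=(\lambda-2)g(y)$. For $y\ne0$ this means that $\lambda\ne2$ and $g(y)=my$ with $m=\lambda/(\lambda-2)$. Finally, $g(y)=my$ implies $m>1$ by \eqref{eq:expand}, so $\lambda=2m/(m-1)>2$.
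\end{proof}

We define the critical set $\Lambda:=\{0,\lambda_1,\lambda_2\}$ by $\lambda_j:=2m_j/(m_j-1)$. Substituting $c=2/\pi$ gives the numbers found in \cite[\S4.1]{Liu}:
\[
\lambda_1=\frac{2\pi(k\pi+4)}{(k-1)\pi^2+4\pi+4},\qquad
\lambda_2=\frac{2\pi(2k^2-4k+4+k\pi)}{(k-1)(\pi^2+2(k-2)\pi-4)} .
\]
By \eqref{eq:order}, $2<\lambda_1<\lambda_2<2+\frac4{k-3}$. In particular both tend to $2$ as $k\to\infty$.

\subsection{Bifurcation for Every Width \texorpdfstring{$k\ge4$}{k>=4}}
A parameter is a \emph{bifurcation value} if solutions with $U\ne0$ accumulate at that parameter and $U=0$. A \emph{branch} at $\lambda_*$ with \emph{direction} $W\ne0$ is a continuous curve of solutions $(\lambda(t),U(t))$, $|t|<\varepsilon$, with $\lambda(0)=\lambda_*$ and $U(t)=tW+o(t)$. It has \emph{symmetry} $H$ if $H$ is the isotropy group of $U(t)$ for all small $t\ne0$. The same terms apply to \eqref{sys:F}.

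\begin{theorem}\label{thm:main}
Let $k\ge4$.
\begin{enumerate}
\item[i)] Let $\eta$ be one of $(k)$, $(k-1,1)$, $(k-2,2)$, $(k-2,1,1)$, and let $H$ be the isotropy group of a nonzero vector of $S^\eta$. Then \eqref{sys:F} and \eqref{sys:G} have a branch at $0$ that lies in $K_\eta\cong S^\eta$ and has symmetry $H$. Branches belonging to different $\eta$ meet only at $v^o$. In particular, the three nontrivial modules give three distinct branches.

In addition, for each $1\le p<k$, system \eqref{sys:G} has a branch at $\lambda_1$ with symmetry $S_p\times S_{k-p}$ and direction in a copy of $S^{(k-1,1)}$. It also has a branch at $\lambda_2$ with symmetry $S_k$ and direction in a copy of $S^{(k)}$.
\item[ii)] The set of bifurcation values is $\{0\}$ for \eqref{sys:F} and $\Lambda$ for \eqref{sys:G}. In both cases they are nonnegative, and the threshold, that is, the least of them, is $0$ for every $k$.
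\item[iii)] Let $\alpha\ne0$ and $0<\lambda\le2$. Then $\cF_\alpha$ and $\cG_\lambda$ have positive definite Hessians at $v^o$, and no other critical point in $v^o+\cU$. In particular, $v^o$ neither loses stability nor bifurcates at any parameter in $(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) At parameter $0$ both systems say that $U\in K$. So for every nonzero $W\in K$, the line $t\mapsto(0,tW)$ is a branch whose symmetry is the isotropy group of $W$. Take $W\in K_\eta$, and note that different $K_\eta$ intersect in $\{0\}$.

For the other branches we use Lemma~\ref{lem:red}. It suffices to find continuous $y(t)=tz+o(t)$ and $m(t)$ such that $g(y(t))=m(t)y(t)$, $m(0)=m_j$, and $y(t)$ has the required isotropy group. The direction is then the image of $z\ne0$ under the equivariant injection $D\Psi(0)$. Put
\[
h(t,z):=\int_0^1Dg(stz)z\,ds,\qquad\text{so that}\qquad g(tz)=t\,h(t,z),\quad h(0,z)=Mz .
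\]
The map $h$ is equivariant in $z$, and both $h$ and $D_zh=Dg(tz)$ are continuous.

By equivariance, $h(t,\one)=m(t)\one$ for a continuous function $m$ with $m(0)=m_2$. Thus $y(t)=t\one$ gives the branch at $\lambda_2$.

The vectors fixed by $S_p\times S_{k-p}$ form a plane, spanned by $\one$ and a vector $w\in V_\perp$. By equivariance we can write
\[
h(t,w+r\one)=a(t,r)\,w+b(t,r)\,\one,\qquad a(0,r)=m_1,\quad b(0,r)=m_2r .
\]
The function $b-ra$ and its $r$-derivative are continuous. At $t=0$ it equals $(m_2-m_1)r$, and $m_2\ne m_1$. The implicit function theorem gives a continuous $r(t)$ with $r(0)=0$ along which $b=ra$. Then $y(t)=t(w+r(t)\one)$ satisfies $g(y(t))=m(t)y(t)$ with $m(t)=a(t,r(t))$. For $t\ne0$, the vector $y(t)$ has the isotropy group of $w$, which is $S_p\times S_{k-p}$. This gives the branch at $\lambda_1$.

ii) The listed values are bifurcation values by i). If $\alpha\ne0$, then $0<\lambda(\alpha)\le2$, so by Lemma~\ref{lem:red} system \eqref{sys:F} has no solution in $\cU\setminus\{0\}$. Now let $\lambda_*\ne0$ be a bifurcation value of \eqref{sys:G}. Lemma~\ref{lem:red} gives nonzero $y_n\to0$ with $g(y_n)=\mu_ny_n$ and $2\mu_n/(\mu_n-1)\to\lambda_*$. Along a subsequence, $y_n/\|y_n\|$ tends to a unit vector $z$, and
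\[
\mu_n\,y_n/\|y_n\|=g(y_n)/\|y_n\|\longrightarrow Mz .
\]
Hence $\mu_n$ tends to an eigenvalue $m_j$ of $M$, with eigenvector $z$, and $\lambda_*=\lambda_j$.

iii) For $0<\lambda\le2$ and $U\ne0$, Lemma~\ref{lem:T} gives
\[
4\big\langle\nabla^2\cG_\lambda(v^o)U,U\big\rangle=(2-\lambda)\|U\one\|^2+\lambda\langle TU,U\rangle\ge\lambda(1-c)\|U\|^2>0 .
\]
Lemma~\ref{lem:red} excludes other critical points in $v^o+\cU$. Both facts pass to $\cF_\alpha$, which is a positive multiple of $\cG_{\lambda(\alpha)}$.
\end{proof}

\begin{remark}[Comparison with {\cite[Theorem~1]{Liu}}]
That theorem is worded informally, so we explain why Theorem~\ref{thm:main} loses nothing.

(a) Our branches at $0$ stay at parameter $0$. By Lemma~\ref{lem:red} this is forced: no nontrivial solution near $v^o$ has a small nonzero parameter. The three branches of \cite{Liu} must be understood as at least three, because all of $K$ consists of solutions.

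(b) A nonzero coefficient of the degree invariant in \cite{Liu} yields bifurcating solutions fixed by some subgroup $H$. Whenever such solutions exist, a conjugate of one of our branches at the same value is fixed by $H$. At $0$ this holds because the solutions lie in $K$, and at $\lambda_2$ it is trivial. At $\lambda_1$, the group $H$ fixes the vector $z\in V_\perp$ from the proof of ii). It therefore preserves a proper level set of $z$, and so lies in a conjugate of some $S_p\times S_{k-p}$. The same observation shows that these groups account for all maximal orbit types of $S^{(k-1,1)}\setminus\{0\}$.

(c) For the actual loss $\cF_\alpha$, the whole bifurcation set is independent of the width. For $\cG_\lambda$, width invariance holds for the threshold and for the number of bifurcation values. It cannot hold for $\lambda_1$ and $\lambda_2$ themselves, as their formulas show.
\end{remark}

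\section{Numerical Example}\label{sec:ex}
For $k=5$ we have $m_1\approx10.548$ and $m_2\approx2.726$, so $\lambda_1\approx2.2095$ and $\lambda_2\approx3.1587$. Let $C$ be the adjacency matrix of the pentagon and $C'$ that of its complement. At parameter $0$, the lines
\[
v^o+t\,\one\,(1,1,1,1,-4)\qquad\text{and}\qquad v^o+t\,(C-C')
\]
are branches whose symmetries are $S_4$ and the dihedral group $D_5$. At $\lambda_1$, Theorem~\ref{thm:main} gives the symmetries $S_4$ and $S_2\times S_3\cong D_6$, and at $\lambda_2$ it gives $S_5$. These are the maximal types obtained by computer algebra in \cite[\S5]{Liu}.

\section{Future Work}\label{sec:future}
Like the theorem it proves, our argument is local, and we do not know where the branches at $\lambda_1$ and $\lambda_2$ go. We also leave open whether solutions with smaller isotropy groups bifurcate at $\lambda_1$. By Lemma~\ref{lem:red}, the second question concerns only the nonlinear part of $g$.

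\appendix
\section{Derivation of the Gradient}\label{app}
Let $f(w,v)=\mathbb E\,|w\cdot x|\,|v\cdot x|$. For unit vectors $w,v$ at angle $\theta$, use polar coordinates in a plane containing them. The squared radius has mean $2$, and the polar angle is uniform and independent of the radius. Hence
\begin{align*}
f(w,v)&=\frac2\pi\int_0^\pi|\sin\varphi\,\sin(\varphi-\theta)|\,d\varphi
=\cos\theta+\frac4\pi\int_0^\theta\sin\varphi\,\sin(\theta-\varphi)\,d\varphi\\
&=\cos\theta+c\,(\sin\theta-\theta\cos\theta).
\end{align*}
Define $\psi$ by $\psi(\cos\theta)=\sin\theta-\theta\cos\theta$. Then $\psi'(\cos\theta)=-\theta$, so $\psi$ is $C^1$ on $[-1,1]$. By homogeneity,
\[
f(w,v)=w\cdot v+c\,\|w\|\,\|v\|\,\psi(\hat w\cdot\hat v),
\]
which is $C^1$ for $w,v\ne0$. Since $\nabla_w(\hat w\cdot\hat v)=(\hat v-\cos\theta\,\hat w)/\|w\|$, we obtain
\[
\nabla_wf(w,v)=v+c\,\|v\|\big(\psi(\cos\theta)\,\hat w-\theta(\hat v-\cos\theta\,\hat w)\big)=v+c\,\Phi(w,v).
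\]
Expanding the square in the definition of $\cF_2$ gives
\[
\cF_2(u)=\sum_{i,j}\Big(\tfrac12f(u_i,u_j)-f(u_i,e_j)+\tfrac12f(e_i,e_j)\Big).
\]
As $f$ is symmetric, $\nabla_{u_i}\cF_2(u)=\sum_j\big(\nabla_wf(u_i,u_j)-\nabla_wf(u_i,e_j)\big)$. This is \eqref{eq:R}.

\begin{thebibliography}{99}

\bibitem{AF20} Y.~Arjevani and M.~Field, \emph{Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry}, NeurIPS 2020; arXiv:2008.01805.

\bibitem{AF21} Y.~Arjevani and M.~Field, \emph{Symmetry \& critical points for a model shallow neural network}, Physica D \textbf{427} (2021), 133014; arXiv:2003.10576.

\bibitem{AF22} Y.~Arjevani and M.~Field, \emph{Equivariant bifurcation, quadratic equivariants, and symmetry breaking for the standard representation of $S_n$}, arXiv:2107.02422.

\bibitem{CS} Y.~Cho and L.~K.~Saul, \emph{Kernel methods for deep learning}, NIPS 2009.

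\bibitem{Cic} G.~Cicogna, \emph{Symmetry breakdown from bifurcation}, Lett. Nuovo Cimento (2) \textbf{31} (1981), 600--602.

\bibitem{CR} M.~G.~Crandall and P.~H.~Rabinowitz, \emph{Bifurcation from simple eigenvalues}, J. Funct. Anal. \textbf{8} (1971), 321--340.

\bibitem{James} G.~D.~James, \emph{The Representation Theory of the Symmetric Groups}, Lecture Notes in Math. 682, Springer, 1978.

\bibitem{Liu} J.~Liu, \emph{Nonlinear dynamics in optimization landscape of shallow neural networks with tunable leaky ReLU}, arXiv:2510.25060.

\bibitem{Liu26} J.~Liu, \emph{A general topological symmetry index for critical orbits in neural network loss landscapes}, arXiv:2610.28864.

\bibitem{SS} I.~Safran and O.~Shamir, \emph{Spurious local minima are common in two-layer ReLU neural networks}, ICML 2018; arXiv:1712.08968.

\bibitem{SYS} I.~Safran, G.~Yehudai and O.~Shamir, \emph{The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks}, COLT 2021; arXiv:2006.01005.

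\bibitem{Tian} Y.~Tian, \emph{An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis}, ICML 2017.

\bibitem{Van} A.~Vanderbauwhede, \emph{Local Bifurcation and Symmetry}, Research Notes in Math. 75, Pitman, London, 1982.

\bibitem{ZGJ} M.~Zhou, R.~Ge and C.~Jin, \emph{A local convergence theory for mildly over-parameterized two-layer neural network}, COLT 2021.

\bibitem{ZGBL} J.~P.~Zimmermann, M.~Grillo, A.~Balakin and G.~Loho, \emph{Removing spurious minima for planar features by skip connections}, arXiv:2610.01728.

\end{thebibliography}
\end{document}
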